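# A CENTRAL FLOW FOR ZEROTH-ORDER DESCENT IN HIGH-DIMENSIONAL VALLEYS

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) gradient descent with step size $\eta$ is observed to train with Hessian trace near $2/\eta$, and well above $2/\eta$ once its directional derivative is clipped. Analyses with a frozen Hessian locate these regimes but cannot say why training stays in them or where it then goes. We answer both questions for losses $\frac12\|r\|^2+\epsilon f$ whose nonlinear residual $r$ has bounded derivatives and a well-conditioned Jacobian. We take the smoothing radius to zero, start near the valley $r=0$, and let the dimension $d\to\infty$ with $\eta\asymp1/d$ and $\epsilon\to0$ at most polynomially fast.

The iterates follow a Langevin dynamics at a temperature that they select themselves. With batch clipping at $C\asymp\sqrt\epsilon$, the recently predicted clipping balance holds at every step after a short transient, with no closure assumption. Without clipping, the trace stabilizes at $2/\eta$ if heating lowers it, and the run leaves the valley if descent and heating both raise it. With $o(d)$ flat directions and transversality at the edge, the trajectory converges to an explicit central flow. Its force is the gradient of the Hessian log-determinant, while the trace only determines the temperature. Consequently, ZO descent at the edge does not in general solve the trace-constrained problem, and it can climb the training loss.

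## 1 Introduction

Full-batch gradient descent (GD) typically trains with its top Hessian eigenvalue near $2/\eta$ (Cohen et al., 2021). Two ideas explain this Edge of Stability. Oscillations push the iterate down the gradient of the sharpness (Damian et al., 2023). The averaged trajectory then follows a *central flow*, which is gradient flow projected onto the stable region (Cohen et al., 2025).

For ZO methods the edge is known, but these two ideas have been missing. Song et al. (2026) show that the mean-square threshold is $\eta\operatorname{Tr}\nabla^2L\approx2$, observe that training settles there, and interpret this as regularization of the trace. Anonymous (2026) find that clipping carries training far past that threshold. They predict the balance $\eta\gamma\operatorname{Tr}\nabla^2L\approx2$, where $\gamma<1$ depends on the ratio of the threshold $C$ to the gradient norm. Their derivation uses a fixed quadratic and a self-averaging closure. They leave open pathwise guarantees, moving geometry, and a theory relating $C$ to the curvature that training reaches.

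What holds an unclipped run at the edge? Which direction does a run take at or beyond it? The analogy with GD suggests a force along $-\nabla\operatorname{Tr}\nabla^2L$. We show that the force points elsewhere, and that this changes both the stability of the edge and the end point of training.

**Contributions.** All results concern the stochastic iterates in the high-dimensional valley limit of Assumption 2.1, for as long as they stay in the region where that assumption holds.

- **Clipping sets the temperature.** After a transient, the balance holds at every one of polynomially many steps while the Hessian moves (Theorem 3.1).
- **Self-stabilization depends on a sign.** Unclipped ZO stays at or below the edge if heating lowers the trace (Theorem 4.1). If descent and heating both raise it, a run on the edge leaves the valley (Theorem 4.2).
- **The central flow is entropic.** With $o(d)$ flat directions and transversality at the edge, the iterates converge to an ODE driven by a log-determinant (Theorem 5.1). With any number of flat directions, a clipped run that stays beyond the edge is close to an explicit diffusion (Theorem 5.2).

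**Related work.** Central flows for GD were derived heuristically by Cohen et al. (2025) and perturbatively around a valley by Berthier (2026); see also Marion (2026) and Regis & Chewi (2026). Arora et al. (2022) prove a limiting flow for normalized GD. Zhang et al. (2025) show that a positive smoothing radius biases ZO toward small trace. That mechanism is separate, and is absent in our limit.

Tracking a noisy process through the limit map of gradient flow is due to Katzenberger (1991). Li et al. (2022) applied it to SGD and found the log-determinant drift for *prescribed* isotropic noise at small step size; see also Zhang (2020). Lemma A.2 is a truncated form of their construction. Here no noise level is prescribed, and the step size is at or above the stability threshold. Our contribution is to determine the noise level that the instability creates and to close the resulting feedback loop.

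## 2 Preliminaries

Let $g=\nabla L$ and $g_t=g(x_t)$, and let $u_t\sim\mathcal N(0,I_d)$ be independent. We study
$$x_{t+1}=x_t-\eta\,\mathrm{clip}_C(u_t^\top g_t)\,u_t,\tag{1}$$
where $\mathrm{clip}_C$ truncates to $[-C,C]$ and $C=\infty$ means no clipping. This is the two-point method in the limit of zero smoothing radius, as in Section 4 of Anonymous (2026).

### 2.1 Valleys

Let $L=\frac12\|r\|^2+\epsilon f$, with smooth $r:\mathbb R^d\to\mathbb R^n$ and $f:\mathbb R^d\to\mathbb R$. Write
$$J=Dr,\quad G=JJ^\top,\quad H=J^\top J,\quad J^+=J^\top G^{-1},\quad P=I-J^+J.$$
Thus $P$ projects onto the $k=d-n$ flat directions. Define
$$\tau=\frac\eta2\operatorname{Tr}G,\qquad S=\frac\eta2\log\det G,\qquad \mathcal A\varphi=\eta\operatorname{div}(P\nabla\varphi).$$
By Lemma A.2, $\mathcal A\varphi=\eta\Delta_{\mathcal M}\varphi-\langle\nabla S,P\nabla\varphi\rangle$, where $\Delta_{\mathcal M}$ is the Laplacian along the level sets of $r$. The rates at which descent raises the trace and heating lowers it are
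$$a=-\langle\nabla\tau,P\nabla f\rangle,\qquad b=-\mathcal A\tau=\langle\nabla\tau,P\nabla S\rangle+O(k/d).$$

We consider a sequence of problems with $d\to\infty$.

**Assumption 2.1** (High-dimensional valley)**.** *There are constants $\Lambda\ge2$ and $c\in(0,\infty]$, and for each problem a set $\mathcal D\ni x_0$, such that:*

1. *On the $\Lambda^{-1}$-neighborhood of $\mathcal D$, the derivatives of $r$ and $f$ of orders one to five have operator norm at most $\Lambda$, and $G\succeq\Lambda^{-1}I$.*
2. *$\Lambda^{-1}\le\eta d\le\Lambda$, $\ d^{-\Lambda}\le\epsilon\to0$, and $C^2=2c\epsilon$.*
3. *$\|r(x_0)\|^2\le\Lambda\epsilon$ and $\|g_0\|\ge\epsilon/\Lambda$.*
4. *$\|P\nabla f\|\ge\Lambda^{-1}$ on the edge band $\mathcal E=\{x\in\mathcal D:|\tau(x)-1|<\Lambda^{-1}\}$.*

The lower bounds in items 3 and 4 keep the run from resting at an unstable stationary point. Hessians at different points need not commute. Near the valley, $\frac\eta2\operatorname{Tr}\nabla^2L=\tau+O(\|r\|+\epsilon)$ and $\eta\|H\|=O(1/d)$, so the edge of Song et al. (2026) becomes $\tau=1$.

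Let $t_*$ be the smaller of $d^{\Lambda+2}$ and the exit time from $\mathcal D$. A function is *regular* if its derivatives of orders one to three are bounded uniformly in $d$ at points of the neighborhood where $\|r\|\le1$. All estimates on the run hold with probability tending to one, uniformly over the stated times, and $o(1)$ is bounded by a deterministic null sequence.

### 2.2 Slow time and temperature

For $\zeta\sim\mathcal N(0,1)$, put
$$p(\kappa)=\Pr(|\zeta|<\kappa),\qquad\mu_2(\kappa)=\mathbb E\min(\zeta^2,\kappa^2),\qquad\gamma=\mu_2/p.$$
Anonymous (2026, proof of Theorem 4.3) show that $\mu_2'/p'$ is strictly increasing, that $\gamma$ maps $(0,\infty)$ onto $(0,1)$, and that $\gamma\sim\sqrt{\pi/2}\,\kappa$ at zero. The first fact gives $\gamma'=(p'/p)(\mu_2'/p'-\gamma)>0$. Also $\gamma/\kappa^2$ is strictly decreasing, since $\mu_2/\kappa^2$ decreases and $p$ increases.

Let $p_t,\gamma_t$ be the values at $\kappa=C/\|g_t\|$, both equal to one when $C=\infty$. Define
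$$h_t=\epsilon\eta p_t,\qquad\theta_t=\frac{\gamma_t\|g_t\|^2}{2\epsilon},\qquad s_t=\sum_{j<t}h_j,\qquad K_t=\sum_{j<t}\theta_jh_j.$$
Up to a rank-one term, a step of (1) has the first two moments of a Langevin step at temperature $\epsilon\eta\theta_t$. We call $\theta_t$ the *temperature*, $s_t$ the *slow time*, and $K_t$ the *heat*.

## 3 Clipping sets the temperature

Define
$$\Theta(\tau)=\frac1{\tau\,[\gamma^{-1}(1/\tau)]^2}\quad(\tau>1),\qquad\Theta(\tau)=0\quad(\tau\le1).$$
This function is continuous. It is smooth and strictly increasing on $(1,\infty)$, and $\Theta(\tau)\sim\pi\tau/2$ at infinity.

**Theorem 3.1** (Pathwise balance and law of motion)**.** *Let Assumption 2.1 hold with $c<\infty$. Then $\|r(x_t)\|^2=O(\epsilon)$ for $t<t_*$. For $\epsilon^{-1/2}/\eta\le t<t_*$,*
$$\eta\gamma_t\operatorname{Tr}\nabla^2L(x_t)=2\min\{1,\tau(x_t)\}+o(1),\qquad\theta_t=c\,\Theta(\tau(x_t))+o(1).\tag{2}$$
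*For each regular scalar $\varphi$, and all $t<t_*$ with $s_t\le\Lambda$,*
$$\varphi(x_t)-\varphi(x_0)=\sum_{j<t}h_j\big[-\langle\nabla\varphi,P\nabla f\rangle+\theta_j\mathcal A\varphi\big](x_j)+o(1).\tag{3}$$

The excluded transient has slow length at most $\sqrt\epsilon$. Equation (2) involves no expectation and no time average: the gradient norm of a single run is determined by the current trace. Equation (3) says what the resulting fluctuations do to training. Neither needs a condition on the sign of $b$.

## 4 Without clipping: self-stabilization or runaway

When $C=\infty$, a fixed quadratic beyond the edge has no balance. Only a change in curvature can stop the growth.

**Theorem 4.1** (Self-stabilization)**.** *Let Assumption 2.1 hold with $c=\infty$. Suppose $\tau(x_0)\le1$ and $b\ge\Lambda^{-1}$ on $\mathcal E$. Then, for $t<t_*$ with $s_t\le\Lambda$, the law (3) holds and*
$$\|r(x_t)\|=o(1),\qquad K_t=O(1),\qquad\sum_{j<t}|1-\tau(x_j)|\,\theta_jh_j=o(1).\tag{4}$$
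*Moreover, with $Z_t=\tau(x_0)-1+\sum_{j<t}a(x_j)h_j$,*
$$\tau(x_t)=1+Z_t-\max_{j\le t}(Z_j)_++o(1).\tag{5}$$

Under progressive sharpening, meaning $a\ge0$ along the run, (5) reads $\tau(x_t)=\min\{1,1+Z_t\}+o(1)$. The trace rises until it reaches $2/\eta$ and then remains there. By (4), heat is produced only on the edge.

For GD with one critical eigenvalue, the counterpart of $b$ is a squared norm (Damian et al., 2023). Here it pairs two different gradients and can be negative.

**Theorem 4.2** (Runaway)**.** *Let Assumption 2.1 hold with $c=\infty$ and $\tau(x_0)=1$. Suppose the ball of radius $\Lambda^{-1}$ about $x_0$ lies in $\mathcal D$, and that $a\ge\Lambda^{-1}$ and $b\le-\Lambda^{-1}$ on it. There is $\varrho>0$, depending only on $\Lambda$, such that for each fixed $\delta>0$, with probability tending to one, $\|r(x_t)\|>\varrho$ at some time with $s_t\le\delta$.*

The residual loss thus jumps from $O(\epsilon)$ to order one. Under Theorem 3.1, a clipped run from the same point keeps it at $O(\epsilon)$ while in $\mathcal D$.

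## 5 The central flow is entropic

Define the *ZO central flow* by
$$\dot y=-P(y)\big[\nabla f(y)+\theta\,\nabla S(y)\big],\qquad y(0)=x_0,\tag{6}$$
where
$$\begin{cases}\theta=c\,\Theta(\tau(y))&\text{if }c<\infty,\\[2pt]\theta\ge0,\quad\tau(y)\le1,\quad\theta\,(1-\tau(y))=0&\text{if }c=\infty.\end{cases}$$
The second case is gradient flow with oblique reflection (Lions & Sznitman, 1984). The boundary is a level set of $\tau$, and the push is along $-P\nabla S$.

**Theorem 5.1** (Convergence to the central flow)**.** *Let Assumption 2.1 hold with $k=o(d)$. Let $y$ be an absolutely continuous solution of (6) on $[0,\bar s]$, $\bar s\le\Lambda$, whose $\Lambda^{-1}$-neighborhood lies in $\mathcal D$. Suppose either*

1. *$c<\infty$ and $|a|\ge\Lambda^{-1}$ on $\mathcal E$; or*
2. *$c=\infty$, $\tau(x_0)\le1$, and $b\ge\Lambda^{-1}$ on $\mathcal E$.*

*Then $\max_{t:\,s_t\le\bar s}\|x_t-y(s_t)\|\to0$ in probability.*

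Every rest point of (6) is a critical point, along its level set of $r$, of the free energy
$$\epsilon f+\frac T2\log\det G,\qquad T=\epsilon\eta\theta.$$
The step size and the threshold enter this expression only through $T$. Under clipping, $T=\frac12\eta C^2\Theta(\tau)$, which is asymptotic to $\frac\pi8(\eta C)^2\operatorname{Tr}G$ far beyond the edge.

When $k$ is comparable to $d$, diffusion along the valley survives in the limit.

**Theorem 5.2** (Many flat directions)**.** *Let Assumption 2.1 hold with $c<\infty$ and $\tau\ge1+\Lambda^{-1}$ on $\mathcal D$. The run can be coupled with a Brownian motion $B$ so that the solution of*
$$dY=\Big[-\frac{P\nabla f}{c\,\Theta(\tau)}+\eta\operatorname{div}P\Big](Y)\,dK+\sqrt{2\eta}\,P(Y)\,dB_K,\qquad Y(0)=x_0,\tag{7}$$
*satisfies $\|x_t-Y(K_t)\|=o(1)$ for $t<t_*$ with $s_t\le\Lambda$.*

If $f=0$, the generator of (7) is $\mathcal A$. By the co-area formula it is symmetric for the measure $(\det G)^{-1/2}d\mathrm{vol}$ on each level set of $r$. On $r=0$ this is the flat-prior posterior over interpolating solutions. Clipped ZO beyond the edge therefore runs the Langevin diffusion for that posterior. We make no claim about its mixing time.

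## 6 Examples

Take $x=(y,z_1,z_2)$ with $z_i\in\mathbb R^m$, $\eta=1/m$, and $m\to\infty$, and start at $z=0$. On each fixed horizon, Assumption 2.1 holds in a thin tube around the paths below.

**The loss can increase along the edge.** Let $r=(e^{y_1}z_1,e^{y_2}z_2)$, $f=-2y_1-y_2$, and $C=\infty$. On the valley,
$$\tau=\tfrac12(e^{2y_1}+e^{2y_2}),\qquad S=y_1+y_2,$$
and $b=2+o(1)$ on the edge. From $y=0$, the flow $\dot y=(2,1)-\theta(1,1)$ stays on the edge with $y_1-y_2=s$. Writing $\omega=\frac12e^{2y_1}=(1+e^{-2s})^{-1}$, we find
$$\theta=1+\omega,\qquad\frac{d}{ds}f(y(s))=3\omega-2.$$
The unique minimizer of $f$ on the valley subject to $\tau\le1$ has $\omega=2/3$. By Theorem 5.1, the run passes through it at $s=\frac12\log2$, after which $f$ increases at a rate tending to one. A projected gradient flow would stop there.

**Stronger clipping gives a larger trained trace.** Let $r=(e^{2y}z_1,e^{-y}z_2)$ with $y\in\mathbb R$, so that $\tau=\frac12(e^{4y}+e^{-2y})$ and $S=y$. For $f=-y$ and $y(0)=0$, the clipped flow is $\dot y=1-c\,\Theta(\tau)$. Its normalized trace converges to $\Theta^{-1}(2\epsilon/C^2)$. This value decreases in $C$, tends to one for weak clipping, and is asymptotic to $4\epsilon/(\pi C^2)$ for strong clipping.

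**Self-stabilization can fail.** In the same valley take $f=y$, and start where $e^{2y}=(\sqrt5-1)/2$. There $\tau=1$ and $\tau'<0$, so $a>0>b$ and Theorem 4.2 applies.

## 7 Conclusion

In a high-dimensional, well-conditioned valley, the Hessian trace determines the temperature of ZO descent and the log-determinant determines the force. Clipping replaces the constraint $\tau\le1$ by the relation $\theta=c\,\Theta(\tau)$.

Our results are asymptotic and give no rates. We do not verify the conditioning assumption for deep networks, whose Hessian spectra typically have no gap. Per-sample clipping, momentum, and a positive smoothing radius are also not covered.

## References

Anonymous. Gradient clipping at and beyond the edge of stability. Under review at ICLR 2027, 2026.

S. Arora, Z. Li, and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. *ICML*, 2022.

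R. Berthier. The multiple timescales of gradient descent on the edge of stability: A perturbative derivation of the central flow. arXiv:2609.01034, 2026.

J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.

J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, and J. D. Lee. Understanding optimization in deep learning with central flows. *ICLR*, 2025.

A. Damian, E. Nichani, and J. D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. *ICLR*, 2023.

G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability*, 19, 1991.

Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

P.-L. Lions and A.-S. Sznitman. Stochastic differential equations with reflecting boundary conditions. *Communications on Pure and Applied Mathematics*, 37, 1984.

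P. Marion. Edge flow: A tractable and predictive continuous-time model for gradient descent at the edge of stability. arXiv:2606.18080, 2026.

E. Regis and S. Chewi. Unifying central flow, rod flow, and the edge coupling. arXiv:2611.08358, 2026.

M. Song, L. Zhang, B. Li, N. He, M. Muehlebach, and S. Oh. Zeroth-order optimization at the edge of stability. *ICML*, 2026.

L. Zhang, B. Li, K. K. Thekumparampil, S. Oh, M. Muehlebach, and N. He. Zeroth-order optimization finds flat minima. *NeurIPS*, 2025.

W. Zhang. Ergodic SDEs on submanifolds and related numerical sampling schemes. *ESAIM: M2AN*, 54, 2020.

## A Proofs

Write $q_t=\|g_t\|^2$, $r_t=r(x_t)$, $\tau_t=\tau(x_t)$, and so on. The symbol $\Delta$ denotes the Euclidean Laplacian, and $\beta=\Lambda^2\ge\|H\|$.

Fix a small constant $\varrho>0$ depending on $\Lambda$. We stop the run at $t_*$ or when $\|r_t\|>\varrho$, and consider only steps taken before stopping. Implied constants do not depend on $\varrho$. Before stopping,
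$$\|r\|=O(\|g\|+\epsilon),\quad\|g\|=O(\|r\|+\epsilon),\quad Pg=\epsilon P\nabla f,\quad\nabla^2L=H+O(\|r\|+\epsilon).\tag{8}$$

### A.1 One step

**Lemma A.1.** *For regular $\psi$, scalar or vector valued, there are martingale differences $\xi_t=\xi_t(\psi)$ with*
$$\psi(x_{t+1})-\psi(x_t)=-\eta p_tD\psi[g_t]+\tfrac12\eta^2p_t\gamma_tq_t\,\Delta\psi+\xi_t+o(\eta q_t).\tag{9}$$
*For scalar $\psi$, the following hold.*

*(i) If $\lambda_t$ is determined by the past and $|\lambda_t|(\|g_t\|\|\nabla\psi(x_t)\|+q_t)=O(1)$, then for all $t'<t$,*
$$|\lambda_t\xi_t|\le\eta^{3/4},\qquad\Big|\sum_{t'\le j<t}\lambda_j\xi_j\Big|\le\eta^{1/4}\big(1+\eta(t-t')\big).$$

*(ii) As long as $\eta\sum_{j<t}q_j=O(1)$, we have $\sum_{j<t}\xi_j=o(1)$.*

*Proof.* Let $\hat g_t=g_t/\|g_t\|$. There are polynomially many steps, so with probability tending to one all of them satisfy $\|u_t\|\le2\sqrt d$ and $|u_t^\top\hat g_t|\le\log d$. Each step then has length $O(\|g_t\|d^{-1/2}\log d)=o(1)$, and the third-order Taylor remainder is $o(\eta q_t)$.

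Let $\xi_t$ be the sum of the first- and second-order Taylor terms minus its conditional mean. Splitting $u_t$ along $\hat g_t$ shows that the step has mean $-\eta p_tg_t$ and second moment $\eta^2q_t[p_t\gamma_tI+O(1)\hat g_t\hat g_t^\top]$. The rank-one part contributes $O(\eta^2q_t)$. This proves (9).

For each fixed $m$, the conditional $L^m$ norm of $\xi_t$ is $O(\eta(\|g_t\|\|\nabla\psi\|+q_t))$. Under (i), Burkholder's inequality bounds the $L^m$ norm of a sum of at most $\lceil1/\eta\rceil$ consecutive terms by $O(\eta^{1/2})$. Markov's inequality with large $m$ and a union bound control all single terms and all such sums. Longer sums are split into blocks. Under (ii), the total conditional variance is $O(\eta^2\sum q_j)=O(\eta)$, and Doob's inequality applies. □

### A.2 Motion along the valley

**Lemma A.2.** *There is a regular map $\Phi$ with*
$$\Phi=x-J^+r+O(\|r\|^2),\qquad D\Phi=P+O(\|r\|),$$
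$$D\Phi[J^\top r]=O(\|r\|^3),\qquad\Delta\Phi=\operatorname{div}P+O(d\|r\|).$$
*Moreover,*
$$\eta\operatorname{div}P=-P\nabla S-\eta J^+\sum_iD^2r[e_i,Pe_i]=-P\nabla S+O(k/d).\tag{10}$$

*Proof.* Define the bilinear maps
$$R(v,w)=(D_{J^\top v}J^+)w,\qquad X(v,w)=\int_0^\infty R(e^{-\sigma G}v,e^{-\sigma G}w)\,d\sigma.$$
Then $X(Gv,w)+X(v,Gw)=R(v,w)$. Put $\Phi=x-J^+r+X(r,r)$. By Duhamel's formula, the first three derivatives of $e^{-\sigma G(x)}$ in $x$ are $O((1+\sigma)^3e^{-\sigma/\Lambda})$, so $\Phi$ is regular. The first two claims are immediate. Since $J^+G=J^\top$,
$$D\Phi[J^\top r]=-R(r,r)+X(Gr,r)+X(r,Gr)+O(\|r\|^3)=O(\|r\|^3).$$

Let $N=\sum_i(D_{e_i}J^+)Je_i$, and let $(\nu_l,v_l)$ be the eigenpairs of $G$. Then
$$2\sum_iX(Je_i,Je_i)=2\sum_l\nu_lX(v_l,v_l)=\sum_lR(v_l,v_l)=N.$$
Hence $\Delta\Phi=-J^+\Delta r-2N+N+O(d\|r\|)$. Differentiating $P=I-J^+J$ gives $\operatorname{div}P=-J^+\Delta r-N$, which proves the fourth claim.

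For (10), use $D_vP=-J^+(D_vJ)P-P(D_vJ)^\top J^{+\top}$. The first term gives the sum in (10). That sum has only $k$ nonzero terms in a basis adapted to $P$. The contribution of the second term to $\langle w,\operatorname{div}P\rangle$ is $-\operatorname{Tr}(J^+D_{Pw}J)=-\frac12D_{Pw}\log\det G$. □

For regular $\varphi$, the chain rule gives $\eta\Delta(\varphi\circ\Phi)=\mathcal A\varphi+O(\|r\|)$. By (8) and (9), the increment of $\varphi\circ\Phi$ at step $t$ is
$$h_t\big[-D\varphi[P\nabla f]+\theta_t\mathcal A\varphi\big](x_t)+O(\|r_t\|)\,\eta(\epsilon+q_t)+\xi_t+o(\eta q_t).\tag{11}$$
Put $\bar\tau=\tau\circ\Phi$, and take $\varrho$ small enough that $|\bar\tau-\tau|\le1/(2\Lambda)$ before stopping.

### A.3 Growth of the gradient

Let $M(x)$ be bounded, regular, symmetric, and commuting with $H(x)$. Put $V_M=g^\top Mg$. By (8),
$$\nabla V_M=2HMg+O\big((\|r\|+\epsilon)\|g\|\big),\qquad\nabla^2V_M=2HMH+O(\|r\|+\epsilon).$$
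The increment of $V_M$ is therefore
$$\eta p_t\big[-2g_t^\top HMg_t+\gamma_tq_t\,\eta\operatorname{Tr}(H^2M)\big]+\xi_t+\big(O(\|r_t\|)+o(1)\big)\eta q_t.\tag{12}$$

Let $V$ denote the case $M=(H+P)^{-1}$, so $V\asymp\|g\|^2$. Apply Lemma A.1(i) with $\lambda_t=1/V_t$, read as zero if $V_t=0$. Each relative increment of $V$ is $O(\eta^{3/4})$. Thus $V$ stays positive, and taking logarithms costs $o(\eta)$ per step. We obtain
$$\log\frac{V_t}{V_{t'}}=\eta\sum_{t'\le j<t}\Big[2p_j\frac{(\gamma_j\tau_j-1)q_j+\|P_jg_j\|^2}{V_j}+O(\|r_j\|)+o(1)\Big]+o(1).\tag{13}$$

**Lemma A.3** (Heating beyond the edge)**.** *Fix $\delta>0$. There is $A>0$ such that $q_t\ge A\epsilon$ whenever $\bar\tau\ge1+\delta$ on an interval of at least $\epsilon^{-1/4}/\eta$ steps ending at $t$. If $c=\infty$, every fixed $A$ works.*

*Proof.* We may assume $\delta<1/(4\Lambda)$. Extend the interval backward as far as possible, to $[t',t]$. Either $t'=0$ or $x_{t'}\in\mathcal E$. In both cases $\|g_{t'}\|\ge\epsilon/\Lambda$, by Assumption 2.1 and (8).

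Choose $A'>0$ so that $V_j\le A'\epsilon$ implies $p_j\ge\frac12$ and $\gamma_j(1+\delta)\ge1+\delta/2$. If $c=\infty$, any $A'$ will do. On a stretch of $[t',t]$ where $V\le A'\epsilon$, we have $\|r\|=o(1)$ and $\tau=\bar\tau+o(1)$. The brackets in (13) are then bounded below by a positive constant.

Since $\epsilon^{-1/4}\gg\log(1/\epsilon)$, such a stretch cannot cover $[t',t]$. After the last time at which $V>A'\epsilon$, the value of $\log V$ falls by at most $o(1)$. Hence $V_t\ge A'\epsilon/2$. □

### A.4 Proof of Theorem 3.1

*Upper bound.* The function $\tau$ is bounded. Choose $A$ so that $V_0<A\epsilon$, and so that $V_j\ge A\epsilon$ implies $\gamma_j\tau_j\le\frac12$. While $A\epsilon\le V\le2A\epsilon$, the probability $p_j$ is bounded below, $\|r_j\|=o(1)$, and $\|P_jg_j\|^2=O(\epsilon^2)$. The brackets in (13) are then negative, so $V$ cannot cross this range.

Thus $q_t$ and $\|r_t\|^2$ are $O(\epsilon)$, and $p_t$ is bounded below. In particular, the run is not stopped before $t_*$. For the remaining martingale estimates we may also stop when $V>2A\epsilon$.

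*Law of motion.* While $s_t\le\Lambda$, we have $\eta\sum_{j<t}(\epsilon+q_j)=O(1)$. Summing (11) and applying Lemma A.1(ii) gives (3).

*Slow variation.* Apply (9) and Lemma A.1(i) with $\lambda_t=\epsilon^{-1/2}$. For regular $\varphi$ and all $t'<t<t_*$,
$$|\varphi(x_t)-\varphi(x_{t'})|=O\big(\sqrt\epsilon\,(1+\eta(t-t'))\big).\tag{14}$$

*Balance.* For $i\ge0$, set
$$M_i=(I-H/\beta)^i,\qquad v_i=V_{M_i}/\epsilon,\qquad w_i=\frac\eta{2\beta}\operatorname{Tr}(H^2M_i).$$
The nonzero eigenvalues of $H$ lie in $[\Lambda^{-1},\beta]$. With $\alpha=1-\Lambda^{-3}$, it follows that
$$0\le w_i=O(\alpha^i),\qquad\sum_iw_i=\tau,\qquad0\le v_i=O(\alpha^i+\epsilon)$$
along the run. Let $\Gamma(v)=\gamma(\sqrt{2c/v})$ and $\Gamma(0)=1$, so that $\gamma_t=\Gamma(v_0(x_t))$. By Section 2.2, $\Gamma$ is strictly decreasing and $v\Gamma(v)$ is increasing. Equation (12) and Lemma A.1(i) with $\lambda_t=1/\epsilon$ give
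$$v_i(x_t)-v_i(x_{t'})=\sum_{t'\le j<t}2\beta\eta p_j\big[v_{i+1}-v_i+w_iv_0\Gamma(v_0)\big](x_j)+o\big(1+\eta(t-t')\big).\tag{15}$$

Let $Q(\tau)=0$ for $\tau\le1$, and otherwise let $Q(\tau)$ solve $\tau\Gamma(Q)=1$. This function is continuous. We claim that $v_0(x_t)=Q(\tau_t)+o(1)$ for $t\ge\epsilon^{-1/2}/\eta$.

By diagonalization, there are events of probability tending to one on which the preceding estimates hold for each fixed $i$ and rational $\delta$, once $d$ is large. Suppose the claim fails along a sequence of paths in these events, at times $t_d$. Reparametrize time by the increments $2\beta\eta p_j$, with origin at $t_d$.

By (15), the $v_i$ are bounded and asymptotically equicontinuous. By (14), the $w_i$ are asymptotically constant on bounded intervals. A subsequence therefore converges, locally uniformly on $(-\infty,0]$, to a solution of
$$\dot v_i=v_{i+1}-v_i+w_iv_0\Gamma(v_0),\qquad0\le v_i=O(\alpha^i).$$
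Here the $w_i\ge0$ are constants with sum $\tau_\infty=\lim\tau_{t_d}$. Boundedness in the past gives
$$v_i(\sigma)=\int_{-\infty}^\sigma e^{\sigma'-\sigma}\big[v_{i+1}+w_iv_0\Gamma(v_0)\big](\sigma')\,d\sigma'.$$
Let $\overline v$ and $\underline v$ be the supremum and infimum of $v_0$. Take suprema and infima in this formula, and telescope over $i$:
$$\overline v\le\tau_\infty\overline v\,\Gamma(\overline v),\qquad\underline v\ge\tau_\infty\underline v\,\Gamma(\underline v).$$
The first inequality gives $\overline v\le Q(\tau_\infty)$. If $\tau_\infty>1$, then (14) and Lemma A.3 give $\underline v>0$, so the second gives $\underline v\ge Q(\tau_\infty)$. In either case $v_0\equiv Q(\tau_\infty)$, a contradiction.

Finally, $\tau\Gamma(Q(\tau))=\min\{1,\tau\}$ and $\frac12Q(\tau)\Gamma(Q(\tau))=c\,\Theta(\tau)$. These identities give (2). □

### A.5 Proofs of Theorems 4.1 and 4.2

Here $h_t=\epsilon\eta$ and $\theta_th_t=\eta q_t/2$. Stop the run also when $s_t>\Lambda$ or $K_t\ge\bar K$, for a constant $\bar K$ chosen below. Lemma A.1(ii) then applies. By (11),
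$$\bar\tau_t-\bar\tau_{t'}=\sum_{t'\le j<t}h_j\big[a_j-b_j\theta_j+O(\|r_j\|)(1+\theta_j)\big]+o(1).\tag{16}$$

Next apply (9) to $U=\frac12\|r\|^2$. We have $DU[g]=\|g\|^2+O(\epsilon\|g\|)$, and $\sum\eta\epsilon\|g_j\|=O(\sqrt\epsilon)$ by Cauchy–Schwarz. Lemma A.2 gives
$$\tfrac\eta2\Delta U=\bar\tau+\langle w,r\rangle+O(\|r\|^2),\qquad w=\tfrac\eta2\Delta r+J^{+\top}\nabla\tau,$$
where $w$ is bounded and regular. Hence
$$\tfrac12\|r_t\|^2=2\sum_{j<t}\big[\bar\tau-1+\langle w,r\rangle+O(\|r\|^2)\big](x_j)\,\theta_jh_j+o(1).\tag{17}$$

*Proof of Theorem 4.1.*

*Step 1: no overshoot.* Fix $0<\delta<1/(8\Lambda)$, and suppose $\bar\tau$ first reaches $1+2\delta$ at time $t$. Let $[t',t]$ be the longest interval ending at $t$ on which $\bar\tau\ge1+\delta$. The steps of this interval start in $\mathcal E$. For small $\varrho$, (16) gives
$$\delta-o(1)\le O(s_t-s_{t'})-\frac{K_t-K_{t'}}{2\Lambda}.$$
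Thus $s_t-s_{t'}$ is bounded below, and the average of $\theta_j$ over the interval is bounded above by a constant. By Lemma A.3, however, $\theta_j$ exceeds any fixed constant outside an initial part of slow length $O(\epsilon^{3/4})$. This contradiction proves $\bar\tau\le1+o(1)$.

*Step 2: the linear term in (17) is of second order.* Let $m_t=\max_{j\le t}\|r_j\|^2$ and $\chi_i=\langle(I-G/\beta)^iw,r\rangle$. The vector $(I-G/\beta)^iw$ and its first three derivatives are $O(\alpha^{i/2})$, with $\alpha=1-\Lambda^{-3}$. By (9), for each fixed $i$,
$$\chi_i(x_{t+1})=(1-\eta\beta)\chi_i(x_t)+\eta\beta\chi_{i+1}(x_t)+O(\eta\alpha^{i/2}m_t)+\xi_t+o(\eta).$$
The sum $\sum_{j<t}(1-\eta\beta)^{t-1-j}\xi_j$ is a convex combination of window sums with mean length at most $1/(\eta\beta)$. It is $o(1)$ by Lemma A.1(i). Since $\chi_i(x_0)=o(1)$, solving the recursion gives
$$\max_{j\le t}|\chi_i(x_j)|\le\max_{j\le t}|\chi_{i+1}(x_j)|+O(\alpha^{i/2}m_t)+o(1).$$
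Iterate up to a fixed index $I$, use $\chi_I=O(\alpha^{I/2})$, and then let $I\to\infty$. This yields $|\langle w,r\rangle(x_t)|=O(m_t)+o(1)$.

*Step 3: removing the stops.* Insert Steps 1 and 2 into (17):
$$m_t\le O\Big(\sum_{j<t}m_j\theta_jh_j\Big)+o(1).$$
Since $K_t\le\bar K+o(1)$, Gronwall's inequality gives $m_t=o(1)$. So the stop at $\varrho$ does not occur, and $\tau=\bar\tau+o(1)$ along the run.

Equation (17) now gives $\sum(1-\tau_j)\theta_jh_j=o(1)$. Together with $\tau\le1+o(1)$, this proves the last claim of (4). In particular, the heat produced outside $\mathcal E$ is $o(1)$. Put $\ell_t=\sum_{j<t}\max\{b_j,\Lambda^{-1}\}\theta_jh_j$. Then (16) becomes
$$\tau_t=1+Z_t-\ell_t+o(1).\tag{18}$$
As $\tau_t\ge0$, we have $K_t\le\Lambda\ell_t\le\Lambda(1+Z_t)+o(1)$. This bound does not depend on $\bar K$, so a large $\bar K$ is never reached. This proves (4), and summing (11) proves (3).

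*Step 4: reflection.* The sequence $\ell_t$ is nondecreasing and $\tau\le1+o(1)$. So (18) gives $\ell_t\ge\max_{j\le t}(Z_j)_+-o(1)$.

Conversely, fix $\delta>0$ and let $j\le t$ be the last time with $\tau_j\ge1-\delta$. By (4), $\ell_t\le\ell_j+o(1)\le Z_j+\delta+o(1)$. If there is no such time, then $\ell_t=o(1)$. Letting $\delta\to0$ gives
$$\ell_t=\max_{j\le t}(Z_j)_++o(1),\tag{19}$$
and (5) follows. □

*Proof of Theorem 4.2.* We may assume $\delta$ is small. Stop also when $s_t\ge\delta/2$ or $\|x_t-x_0\|\ge1/(2\Lambda)$. Applying (11) to $\|x-x_0\|^2$, which is regular on the ball, gives
$$\|x_t-x_0\|^2=O(\delta+\bar K+\varrho)+o(1).$$
For small $\bar K$ and $\varrho$, the distance stop therefore does not occur. By (16) and the signs of $a$ and $b$,
$$\bar\tau_t\ge1+\frac{s_t+K_t}{2\Lambda}-o(1).$$
If the run lasted until slow time $\delta/2$, Lemma A.3 would make $\theta_t$ exceed any fixed constant for $s_t\in[\delta/4,\delta/2]$. This contradicts $K_t\le\bar K+o(1)$.

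So the run stops earlier, either with $\|r_t\|>\varrho$ or with $K_t=\bar K+o(1)$. In the second case, (17) gives
$$\tfrac12\|r_t\|^2\ge\frac{\bar K^2}{2\Lambda}-O(\varrho\bar K)-o(1).$$
The right side exceeds $\varrho^2$ once $\varrho$ is small compared with $\bar K$. Thus $\|r_t\|>\varrho$ in both cases. □

### A.6 Proofs of Theorems 5.1 and 5.2

In both theorems $\|r_t\|=o(1)$ and $\eta\sum_{j<t}(\epsilon+q_j)=O(1)$, by Sections A.4 and A.5. We stop the run if these bounds fail. Apply (11) to the identity map, and write $F=P\nabla f$:
$$x_t=x_0+\sum_{j<t}h_j\big[-F+\theta_j\,\eta\operatorname{div}P\big](x_j)+\sum_{j<t}\xi_j(\Phi)+o(1).\tag{20}$$

*Proof of Theorem 5.1.* The conditional second moment of $\xi_j(\Phi)$ is
$$O\big(\eta^2q_j\|D\Phi\|_F^2+\eta^2q_j^2\big)=O\big(\eta^2q_j(1+k+d\|r_j\|^2)\big)=o(\eta q_j).$$
The martingale in (20) is therefore $o(1)$. With $v=P\nabla S$, (10) gives
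$$x_t=x_0-\sum_{j<t}h_j[F+\theta_jv](x_j)+o(1).\tag{21}$$
Let $y_j=y(s_j)$ and $e_t=\max_{j\le t}\|x_j-y_j\|$. It suffices to prove $e_t=o(1)$ up to the first time that $e_t$ exceeds a small fixed constant. Until then the run remains in $\mathcal D$, and $F,v,a,\tau$ obey uniform Lipschitz bounds between $x_j$ and $y_j$.

*Case 1.* By Theorem 3.1, we may replace $\theta_j$ in (21) by $c\,\Theta(\tau_j)$. The only difficulty is that $\Theta$ is not Lipschitz at $1$.

For small $\delta$, consider the layer $|\tau(y)-1|\le\delta$. There $\frac d{ds}\tau(y)$ has the sign of $a$ and modulus at least $1/(2\Lambda)$. Consecutive passages through the layer have opposite signs of $a$. Since $a(y(s))$ is Lipschitz, the number of passages is bounded independently of $\delta$ and $d$. For $0<\lambda\le\delta/2$, changing variables from $s$ to $\tau$ gives
$$\int_{\rm layer}\big[\Theta(\tau(y)+\lambda)-\Theta(\tau(y)-\lambda)\big]ds=O\big(\lambda\,\Theta(1+2\delta)\big).$$
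Take $\lambda=O(e_t)+o(1)$ and use the monotonicity of $\Theta$. Since $\Theta(1+2\delta)\to0$ as $\delta\to0$, we can fix $\delta$ so that the differences in $\Theta$ inside the layer contribute at most $e_t/2+o(1)$. Outside the layer, $\Theta$ is Lipschitz on the relevant range. Hence
$$e_t\le\tfrac12e_t+O\Big(\sum_{j<t}e_jh_j\Big)+o(1),$$
and Gronwall's inequality applies.

*Case 2.* Put $\tilde b=\max\{\langle\nabla\tau,v\rangle,1/(2\Lambda)\}$ and $\tilde v=v/\tilde b$. Define
$$\tilde\ell_t=\sum_{j<t}\tilde b(x_j)\theta_jh_j,\qquad\ell(s)=\int_0^s\tilde b(y)\,\theta\,ds'.$$
Since $b=\langle\nabla\tau,v\rangle+o(1)$ and the heat outside $\mathcal E$ is $o(1)$, equation (19) holds for $\tilde\ell_t$ too.

For the flow, $\tau(y(s))=1+Z(s)-\ell(s)$, where $Z(s)=\tau(x_0)-1+\int_0^sa(y)\,ds'$. The argument of Step 4, without error terms, gives $\ell(s)=\max_{s'\le s}Z(s')_+$. In particular, $\ell$ and $y$ are uniformly Lipschitz. The difference $\rho_t=\tilde\ell_t-\ell(s_t)$ satisfies
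$$\max_{j\le t}|\rho_j|=O\Big(\sum_{j<t}e_jh_j\Big)+o(1).$$
Subtracting (6) from (21) gives
$$y_t-x_t=\sum_{j<t}\Big\{h_j[F(x_j)-F(y_j)]+[\tilde v(x_j)-\tilde v(y_j)](\tilde\ell_{j+1}-\tilde\ell_j)+\tilde v(y_j)(\rho_{j+1}-\rho_j)\Big\}+o(1).$$
The sequence $\tilde v(y_j)$ has bounded variation, so summation by parts bounds the last group of terms by $O(\max_{j\le t}|\rho_j|)$. Therefore
$$e_t\le O\Big(\sum_{j<t}e_j(1+\theta_j)h_j\Big)+o(1).$$
Since $s_t+K_t=O(1)$, Gronwall's inequality completes the proof. □

*Proof of Theorem 5.2.* Take independent standard normals $\zeta_t$, independent of $B$, and set $\hat K_0=0$. Define recursively
$$\phi_t=\mathrm{clip}_C(\|g_t\|\zeta_t),\qquad\hat K_{t+1}=\hat K_t+\tfrac12\eta\phi_t^2,\qquad-\eta\phi_t\tilde u_t=\sqrt{2\eta}\,\big(B_{\hat K_{t+1}}-B_{\hat K_t}\big).$$
(If $g_t=0$, which has vanishing probability, the run is constant from then on.) By the strong Markov property, $\tilde u_t$ is standard Gaussian and independent of $\zeta_t$ and the past. Hence
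$$u_t=\tilde u_t+(\zeta_t-\hat g_t^\top\tilde u_t)\hat g_t$$
is a fresh standard Gaussian with $\mathrm{clip}_C(u_t^\top g_t)=\phi_t$. We use it to drive (1).

The martingale difference $\xi_t(\Phi)+\eta\phi_tP(x_t)\tilde u_t$ has conditional second moment $O(\eta^2q_t(1+d\|r_t\|^2))=o(\eta q_t)$, so its partial sums are $o(1)$. Also, $\hat K_{t+1}-\hat K_t$ has conditional mean $\theta_th_t$ and variance $O(\eta^2q_t^2)$. Thus $\hat K_t=K_t+o(1)$, and these increments may be exchanged in the drift sum of (20) at cost $o(1)$. After the transient, Theorem 3.1 gives $h_t=\theta_th_t/(c\,\Theta(\tau_t))+o(h_t)$.

Let $W$ be the drift of (7), and put $X(K)=x_t$ for $\hat K_t\le K<\hat K_{t+1}$. Then (20) becomes
$$X(K)=x_0+\int_0^KW(X)\,dK'+\sqrt{2\eta}\int_0^KP(X)\,dB+o(1),$$
in the filtration of $B$ enlarged by all the $\zeta_t$. Between grid times we have used $\eta\|P\|_F^2=O(1)$. By Kolmogorov's criterion, this bound gives the stochastic integral, and likewise $Y$, a modulus of continuity in probability that is uniform in $d$.

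For $x\in\mathcal D$ and $x'$ within a small fixed distance of $x$,
$$\|W(x)-W(x')\|^2+\eta\|P(x)-P(x')\|_F^2=O(\|x-x'\|^2).$$
Stop when $\|X-Y\|$ reaches that distance, or when the error term exceeds its deterministic $o(1)$ bound. The horizon in $K$ is $O(1)$, so the inequalities of Doob and Gronwall give $\sup\|X-Y\|\to0$ in probability. The modulus of continuity of $Y$ then lets us replace $\hat K_t$ by $K_t$. □
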